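# WHY ARE LINEAR TRANSFORMERS NEARLY RIDGE-OPTIMAL? A GEOMETRIC-SERIES PROOF OF THE ADAPTATION-GAP RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In isotropic in-context regression, one layer of linear attention implements scalar shrinkage of the input-output cross-moment. A recent paper shows that optimally tuned ridge improves on this rule by trading squared bias for variance, and finds the rates at which the gap and its components vanish in three regimes. We give a shorter proof of these results at full strength. Both risks are integrals against the eigenvalue-weighted spectral law, whose limit is a semicircle, and the optimal scalar is the ridge profile evaluated at the center of that semicircle. A geometric series about the center expresses the risk and variance gaps through power series in one variable, the variance of the scalar rule. Each series has coefficients of a single sign, which proves the tradeoff, and three coefficients in all give every rate. The series also determines the gap within a factor of four for all parameter values. The only external input is the Marchenko–Pastur theorem.

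## 1 INTRODUCTION

Linear regression is a standard test case for in-context learning (Garg et al., 2022). With isotropic features and tasks, an optimal layer of linear attention performs one gradient step, which multiplies the empirical cross-moment by a scalar (Ahn et al., 2023; Mahankali et al., 2024). Ridge regression can instead shrink each eigendirection of the sample covariance by a different amount.

Anonymous (2026), which we call the *source paper*, measures the value of this freedom as a function of the aspect ratio $\gamma$ and the signal-to-noise ratio $\nu$. Its main result, Theorem 6.3, expands the scalar-to-ridge gap $\Delta$ and its squared-bias and variance components $\Delta_{B^2},\Delta_V$ as $\gamma\to0$, as $\gamma\to\infty$, and as $\nu\to0$. Its Theorems 6.1 and 6.2 order the risks and give the signs of the components. We prove all three theorems, starting from the model.

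The proof rests on one observation: **the scalar rule is the constant term of ridge**, when ridge is expanded about the right point. With $t=1/(1+\gamma+\gamma/\nu)$ and $v=\gamma t^2$, the remaining terms are

$$
\Delta=\nu t\,(v+2v^2+5v^3+\cdots),\qquad \Delta_V=-(3v^2+10v^3+35v^4+\cdots).
$$

The signs and the rates can be read from these two series. Table 1 lists the steps that they replace.

Table 1: **The two proofs.** Both start from the spectral bias–variance formulas and the Marchenko–Pastur theorem.

| step | source paper | this paper |
|---|---|---|
| evaluating ridge | closed-form Stieltjes transform and its derivative | geometric series |
| $\Delta>0$ | strictness of a pointwise minimum | positive coefficients |
| $\Delta_V<0$ | covariance inequality for monotone functions | negative coefficients |
| rates | eighteen expansions, subtracted in pairs | substitute $t$ into the leading terms |

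Section 4 computes the risks, and Section 5 states the series and the theorems. Appendices A and B contain the complete proofs.

## 2 Related Work

Closest to this paper is the source paper, which contains the only earlier proof of the three theorems that we know. Their statements are due to its authors, and our bias–variance calculation is the standard one that they also use. They introduce the weighted law $x\,d\mu_\gamma(x)$ for their covariance inequality, but do not use its semicircular shape. Their Proposition D.5 parameterizes the total gap by the ridge risk, using the quadratic equation for the Stieltjes transform, in order to bound its maximum.

Proportional-limit ridge risks are classical (Dicker, 2016; Dobriban & Wager, 2018). Richards et al. (2021) compare spectral rules with ridge by minimizing the risk one eigenvalue at a time, as we do in Appendix A. He et al. (2025) compare a tuned gradient step with ridge in context, using the explicit Stieltjes transform.

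The semicircle is not our discovery. Recentering the Marchenko–Pastur density is the textbook way to compute its moments (Bai & Silverstein, 2010, Section 3.1). Pedregosa & Scieur (2020) use the same fact to identify the orthogonal polynomials of $x\,d\mu_\gamma(x)$ as Chebyshev polynomials of the second kind. Polynomial approximation of optimal filters is also well established. In multiuser detection, Honig & Xiao (2001) show that reduced-rank performance approaches full-rank performance along a continued fraction, and Lu et al. (2026) study polynomial filters for regression. Our contribution is to use the expansion about the semicircle's center to obtain all the signs and componentwise rates of the scalar-to-ridge gap together.

## 3 Model and Background

A task $(w,\sigma)$ generates outputs $y^{(i)}=w^\top x^{(i)}+\sigma\epsilon^{(i)}$ with $x^{(i)}\in\mathbb R^d$. The first $n$ pairs are demonstrations, and pair $n+1$ is the query. Let $\bar X\in\mathbb R^{d\times n}$ and $\bar\epsilon\in\mathbb R^n$ collect the demonstration inputs and noises, and put

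$$
G_x=\frac1n\bar X\bar X^\top,\qquad G_{xy}=\frac1n\sum_{i=1}^n x^{(i)}y^{(i)},\qquad S=dG_x .
$$

**Assumption 3.1** (Data)**.**

1. The pairs $(x^{(i)},\epsilon^{(i)})$ form an i.i.d. sequence independent of $(w,\sigma)$. Each $\epsilon^{(i)}$ is independent of $x^{(i)}$, with mean zero and variance one.
2. The coordinates of $\sqrt d\,x^{(i)}$ are i.i.d. from a fixed law with mean zero, variance one, and fourth moment $\kappa<\infty$.
3. $\mathbb E[ww^\top]=\tau^2I_d$ with $\tau^2>0$, and $0<\mathbb E[\sigma^2]<\infty$.

The source paper assumes all of this. It also assumes that $w$ and $\sigma$ are independent and that $\sigma$ and $\epsilon^{(i)}$ have finite fourth moments, which we do not need.

**Risk.** An estimator $\hat w$ built from the demonstrations has prediction risk

$$
\mathbb E\big(y^{(n+1)}-\hat w^\top x^{(n+1)}\big)^2=\mathbb E[\sigma^2]+\frac1d\,\mathbb E\|w-\tilde w\|^2+\frac1d\,\mathbb E\|\hat w-\tilde w\|^2,
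$$

where $\tilde w=\mathbb E[\hat w\mid w,\sigma,\bar X]$. After division by $\mathbb E[\sigma^2]$, we write this as $1+B_n^2+V_n$, which defines the normalized squared bias and variance. In the *proportional regime*, $d,n\to\infty$ with $\gamma_n:=d/n\to\gamma\in(0,\infty)$ and with $\nu:=\tau^2/\mathbb E[\sigma^2]$ fixed. Limits in this regime are written $\mathcal R=1+B^2+V$.

**Three rules.** The isotropic plug-in, scalar, and ridge rules are

$$
\hat w_{\rm iso}=dG_{xy},\qquad \hat w_{\rm scalar}=\theta^*G_{xy},\qquad \hat w_{\rm ridge}=\Big(G_x+\frac{\lambda^*}{n}I_d\Big)^{-1}G_{xy}.
$$

Here $\theta^*$ is the risk-minimizing constant and $\lambda^*=1/\nu$. The proof below also shows that this penalty is optimal.

**The spectral limit.** Let $\rho_n$ be the expected empirical spectral distribution of $S$, so that $\int f\,d\rho_n=d^{-1}\mathbb E\operatorname{Tr}f(S)$. We use the following classical theorem (Marchenko & Pastur, 1967; Bai & Silverstein, 2010, Theorem 3.6). Let $Z$ be the upper-left $d\times n$ block of an infinite array of i.i.d. variables with mean zero and variance one, and let $d/n\to\gamma\in(0,\infty)$. Then, almost surely, the empirical spectral distribution of $ZZ^\top/n$ converges weakly to the probability measure

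$$
\mu_\gamma(dx)=\Big(1-\frac1\gamma\Big)_+\delta_0(dx)+\frac{\sqrt{\{4\gamma-(x-1-\gamma)^2\}_+}}{2\pi\gamma x}\,dx. \tag{1}
$$

By bounded convergence, $\rho_n\to\mu_\gamma$ weakly.

## 4 Bias and Variance of the Three Rules

Each rule has the form $d\,h(S)G_{xy}$ for a *profile* $h$. The first two have constant profiles, and ridge has the profile $1/(x+\gamma_n/\nu)$. Set

$$
c:=\frac\gamma\nu,\qquad t:=\frac1{1+\gamma+c}=\frac{\nu}{\gamma(1+\nu)+\nu}\in(0,1),\qquad v:=\gamma t^2 .
$$

**Proposition 4.1** (Limiting risks)**.** *Under Assumption 3.1, in the proportional regime, the plug-in rule (with $a=1$) and the scalar rule (with $a=t$) have*

$$
B^2=\nu\{1-2a+(1+\gamma)a^2\},\qquad V=\gamma a^2 . \tag{2}
$$

*Moreover,*

$$
\begin{aligned}
\mathcal R_{\rm scalar}&=1+\nu-\nu t, & V_{\rm scalar}&=v,\\
\mathcal R_{\rm ridge}&=1+\nu-\nu\int\frac{x\,d\mu_\gamma(x)}{x+c},\qquad & V_{\rm ridge}&=\gamma\int\frac{x\,d\mu_\gamma(x)}{(x+c)^2}.
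\end{aligned} \tag{3}
$$

The factor $x$ in the last line removes both the atom and the factor $1/x$ from (1). What remains is a semicircle centered at $1+\gamma$. At that center, the ridge profile $1/(x+c)$ equals $t$.

## 5 Scalar Shrinkage versus Ridge

Define the covariance-adaptation gaps

$$
\Delta=\mathcal R_{\rm scalar}-\mathcal R_{\rm ridge},\qquad \Delta_{B^2}=B^2_{\rm scalar}-B^2_{\rm ridge},\qquad \Delta_V=V_{\rm scalar}-V_{\rm ridge},
$$

so that $\Delta_{B^2}=\Delta-\Delta_V$. The regularization gaps are $\Delta_{{\rm reg},B^2}=B^2_{\rm iso}-B^2_{\rm scalar}$ and $\Delta_{{\rm reg},V}=V_{\rm iso}-V_{\rm scalar}$. Every statement in this section is under Assumption 3.1, in the proportional regime.

### 5.1 Series for the gaps

**Proposition 5.1** (Gap series)**.** *Let $C_k=\frac1{k+1}\binom{2k}{k}$. For all $\gamma,\nu>0$, we have $0<v<1/4$ and*

$$
\Delta=\nu t\sum_{k\ge1}C_kv^k,\qquad \Delta_V=-v\sum_{k\ge1}(2k+1)C_kv^k . \tag{4}
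$$

Apart from convergence, the three theorems use only that $C_k>0$, $C_1=1$, and $C_2=2$.

### 5.2 Ordering of the risks and signs of the components

**Theorem 5.2** (Hierarchy; Theorem 6.1 of the source paper)**.** *With $m_\gamma(z)=\int(x-z)^{-1}d\mu_\gamma(x)$,*

$$
\mathcal R_{\rm iso}=1+\gamma(1+\nu),\qquad \mathcal R_{\rm scalar}=1+\frac{\nu\gamma(1+\nu)}{\gamma(1+\nu)+\nu},\qquad \mathcal R_{\rm ridge}=1+\gamma m_\gamma\Big(-\frac\gamma\nu\Big),
$$

*and $\mathcal R_{\rm ridge}<\mathcal R_{\rm scalar}<\mathcal R_{\rm iso}$ for all $\gamma,\nu>0$.*

**Theorem 5.3** (Components; Theorem 6.2 of the source paper)**.** *For all $\gamma,\nu>0$,*

$$
\Delta_{B^2}>0,\qquad \Delta_V<0,\qquad \Delta_{{\rm reg},V}>0,\qquad \operatorname{sign}\Delta_{{\rm reg},B^2}=\operatorname{sign}\{\gamma(1+\nu)+\nu-1\}.
$$

### 5.3 Small gaps

**Theorem 5.4** (Rates; Theorem 6.3 of the source paper)**.** *In each limit, with the other parameter fixed,*

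$$
\begin{aligned}
\gamma\to0:&\quad(\Delta,\Delta_{B^2},\Delta_V)=\big(\nu\gamma-(\nu+3)\gamma^2,\ \nu\gamma-\nu\gamma^2,\ -3\gamma^2\big)+O(\gamma^3),\\[2pt]
\gamma\to\infty:&\quad(\Delta,\Delta_{B^2},\Delta_V)=(\nu+1,\ \nu+4,\ -3)\,\frac{\nu^4}{(1+\nu)^4\gamma^2}+O(\gamma^{-3}),\\[2pt]
\nu\to0:&\quad(\Delta,\Delta_{B^2},\Delta_V)=(1,\ 4,\ -3)\,\frac{\nu^4}{\gamma^2}+O(\nu^5).
\end{aligned}
$$

The three regimes are three ways of sending $v$ to zero. Under the weighted law, $x+c$ has mean $1/t$ and variance $\gamma$, so $v$ is its squared coefficient of variation. When $v$ is small, the ridge profile is almost constant on the weighted spectrum.

Because (4) is exact, it also controls the gap between these regimes.

**Corollary 5.5** (Uniform estimate)**.** *For all $\gamma,\nu>0$,*

$$
\frac{\nu^4\gamma}{\{\gamma(1+\nu)+\nu\}^3}<\Delta<\frac{4\,\nu^4\gamma}{\{\gamma(1+\nu)+\nu\}^3},
$$

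*and the constants $1$ and $4$ are best possible.*

Hence the limiting gap vanishes along an arbitrary sequence of parameters $(\gamma,\nu)$ if and only if the rational function on the left does.

## 6 Limitations and Future Work

We treat the comparison with ridge. The source paper's results on task-noise dispersion, and on the optimality of scalar rules among attention layers, are separate statements that we neither use nor reprove. Like the original proof, ours takes the Marchenko–Pastur theorem as given and concerns limiting risks. For anisotropic features the weighted law need not be symmetric, and the risk involves the population covariance. We do not know whether series with coefficients of one sign exist in that setting.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

The hypotheses and the one external theorem are stated in Section 3. The proofs use no result of the source paper and no machine computation.

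## A Proofs for Section 4

*Proof of Proposition 4.1. Step 1: spectral form of the risk.* For a bounded continuous profile $h$ on $[0,\infty)$,

$$
d\,h(S)G_{xy}=Sh(S)\,w+\sigma\gamma_n\,h(S)\bar X\bar\epsilon .
$$

Given $(w,\sigma,\bar X)$, the last term has mean zero and covariance $\sigma^2\gamma_nSh(S)^2$, because $\gamma_n\bar X\bar X^\top=S$. Since $(w,\sigma)$ is independent of $S$ and $\mathbb E[ww^\top]=\tau^2I_d$, taking traces gives

$$
B_n^2=\nu\int(1-xh)^2\,d\rho_n,\qquad V_n=\gamma_n\int xh^2\,d\rho_n. \tag{5}
$$

With $c_n=\gamma_n/\nu$, their sum is

$$
B_n^2+V_n=\nu\int\{1-2xh+x(x+c_n)h^2\}\,d\rho_n. \tag{6}
$$

*Step 2: constant profiles.* We have $\mathbb ES=I_d$. The entries of $S$ have variance $(\kappa-1)/n$ on the diagonal and $1/n$ off it. Hence

$$
\int x\,d\rho_n=1,\qquad M_n:=\int x^2\,d\rho_n=1+\frac{d+\kappa-2}{n}\to1+\gamma .
$$

For $h\equiv a$, (6) equals $\nu\{1-2a+(M_n+c_n)a^2\}$. The minimum is $\nu(1-t_n)$, attained at $t_n=1/(M_n+c_n)\to t$. Together with (5), this gives (2) and the first line of (3).

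*Step 3: ridge.* For every $x$, the integrand of (6) is minimized by $h=1/(x+c_n)$, with value $1-x/(x+c_n)$. This is the profile of ridge with penalty $1/\nu$, so that penalty is optimal. For $j=1,2$, the functions $x/(x+c_n)^j$ converge uniformly on $[0,\infty)$ to the bounded continuous functions $x/(x+c)^j$. Since $\rho_n\to\mu_\gamma$ weakly, (5) and (6) give the second line of (3). □

## B Proofs for Section 5

### B.1 Proof of Proposition 5.1 (Gap Series)

Since $1/t>1+\gamma\ge2\sqrt\gamma$, we have $v<1/4$.

Let $W$ have the semicircle density $\sqrt{4-u^2}/(2\pi)$ on $[-2,2]$. Its odd moments vanish, and $\mathbb EW^{2k}=C_k$. Indeed, integrating the derivative of $u^{2k+1}(4-u^2)^{3/2}$ over $[-2,2]$ gives $(k+2)\,\mathbb EW^{2k+2}=(4k+2)\,\mathbb EW^{2k}$, which is the recursion satisfied by $C_k$.

By (1), the measure $x\,d\mu_\gamma(x)$ is the law of $1+\gamma-\sqrt\gamma\,W$. Under this substitution, $x+c=(1-\sqrt v\,W)/t$. Therefore

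$$
\begin{aligned}
\int\frac{x\,d\mu_\gamma(x)}{x+c}&=t\;\mathbb E\frac1{1-\sqrt v\,W}=t\sum_{k\ge0}C_kv^k,\\
\gamma\int\frac{x\,d\mu_\gamma(x)}{(x+c)^2}&=v\;\mathbb E\frac1{(1-\sqrt v\,W)^2}=v\sum_{k\ge0}(2k+1)C_kv^k .
\end{aligned}
$$

Here we integrated $(1-y)^{-1}=\sum_{j\ge0}y^j$ and $(1-y)^{-2}=\sum_{j\ge0}(j+1)y^j$ term by term, which is valid because $|\sqrt v\,W|\le2\sqrt v<1$. The $k=0$ terms are $t$ and $v$, exactly the scalar quantities in (3). Subtracting the two lines of (3) leaves (4). □

### B.2 Proofs of Theorems 5.2 and 5.3 (Hierarchy and Components)

By (4), $\Delta>0>\Delta_V$, and so $\Delta_{B^2}=\Delta-\Delta_V>0$.

By (2) and (3), the values of $\mathcal R-1$ for the plug-in, scalar, and ridge rules are

$$
\nu\gamma+\gamma=\frac{\nu(1-t)}{t},\qquad \nu(1-t),\qquad \nu\int\frac{c\,d\mu_\gamma(x)}{x+c}=\gamma m_\gamma(-c).
$$

These are the formulas of Theorem 5.2. The first exceeds the second because $0<t<1$, and the second exceeds the third because $\Delta>0$.

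Finally, (2) gives $\Delta_{{\rm reg},V}=\gamma(1-t^2)>0$ and

$$
\Delta_{{\rm reg},B^2}=\nu t(1-t)\Big\{\frac{\gamma-1}{t}+1+\gamma\Big\}=\gamma t(1-t)\{\gamma(1+\nu)+\nu-1\},
$$

where the last step substitutes $1/t=1+\gamma+\gamma/\nu$. □

### B.3 Proof of Theorem 5.4 (Rates)

Both power series in (4) converge for $v<1/4$. So, as $v\to0$, with absolute implied constants,

$$
\Delta=\nu\gamma t^3\{1+2v+O(v^2)\},\qquad \Delta_V=-3\gamma^2t^4\{1+O(v)\}. \tag{7}
$$

It suffices to treat these two gaps, since $\Delta_{B^2}=\Delta-\Delta_V$.

*The limit $\gamma\to0$.* Here $t=1-(1+1/\nu)\gamma+O(\gamma^2)$ and $v=\gamma+O(\gamma^2)$. Thus (7) gives $\Delta_V=-3\gamma^2+O(\gamma^3)$ and

$$
\Delta=\nu\gamma\{1-3(1+1/\nu)\gamma+2\gamma+O(\gamma^2)\}=\nu\gamma-(\nu+3)\gamma^2+O(\gamma^3).
$$

*The limits $\gamma\to\infty$ and $\nu\to0$.* In both, $\eta:=\nu/\{\gamma(1+\nu)\}$ tends to zero. We have $t=\eta/(1+\eta)$ and $v<\gamma\eta^2<\eta$, so (7) gives

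$$
\Delta=\frac{\nu^4}{(1+\nu)^3\gamma^2}\{1+O(\eta)\},\qquad \Delta_V=-\frac{3\nu^4}{(1+\nu)^4\gamma^2}\{1+O(\eta)\}.
$$

As $\gamma\to\infty$, we have $\eta=O(1/\gamma)$, which gives the second line of the theorem. As $\nu\to0$, we have $\eta=O(\nu)$ and the powers of $1+\nu$ are $1+O(\nu)$, which gives the third. □

### B.4 Proof of Corollary 5.5 (Uniform Estimate)

The claimed lower bound equals $\nu tv$. By (4),

$$
\frac{\Delta}{\nu tv}=\sum_{k\ge1}C_kv^{k-1}=\mathbb E\frac{W^2}{1-vW^2}.
$$

This is strictly increasing in $v$ and tends to $1$ as $v\downarrow0$. As $v\uparrow1/4$, monotone convergence gives the limit $\frac2\pi\int_{-2}^2u^2(4-u^2)^{-1/2}\,du=4$. Both bounds follow. At $\gamma=1$, the value $v=\nu^2/(1+2\nu)^2$ ranges over all of $(0,1/4)$, so neither constant can be improved. □
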